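# A short convergence proof for quasidifferentiable steepest descent with a bundle of directions

Claude

*Autonomous unpublished manuscript*

## Preface

Pallaschke and Recht stated that all limit points of a modified steepest descent method are ε-inf-stationary. Their algorithm, as printed, searches along one direction, but their proof treats it as choosing the best of a bundle of directions. For the printed rule the statement is false, as we show by example.

For the bundle rule, applied at every iterate, we give a short proof of their conclusion under their semicontinuity hypothesis, with no further assumption on the function.

## 0. Introduction

Demyanov, Gamidov and Sivelina [1] introduced a method for minimizing smooth compositions of max-type functions. Each step examines a bundle of directions and keeps one of them. Pallaschke and Recht [4] formulated a convergence theorem for general quasidifferentiable functions whose quasidifferentials, and certain enlargements of them, are upper semicontinuous. Our comments concern their report of December 1984; we have not compared later versions.

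The proof in [4] fixes a supergradient $w$ at a limit point and relies on two assertions:

- The enlarged superdifferentials at nearby iterates contain points tending to $w$.
- The step taken is at least as good as a line search in the direction belonging to such a point.

For the printed algorithm either assertion can fail, and the conclusion with it (Sections 2 and 4). A correction is therefore unavoidable. We change only the step rule, so that both assertions hold, and keep the hypotheses and the conclusion. Remark 2 gives a weaker conclusion for the printed rule.

The simplification is to pass to the limit *before* differentiating. At the limit point the whole argument then reduces to inequalities of the form

$$0\le f'(x^*;-p)\le-\|p\|^2 .$$

No first-order expansion with remainders, Hausdorff distance estimate, or choice of a step length uniform in $k$ is needed. The second hypothesis of [4] is not used.

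The ingredients have earlier sources. The bundle comes from [1], the comparison directions from [4], and enlargement over a ball from Goldstein [3]. Taking limits in the line search inequality is classical for smooth functions. Pang, Razaviyayn and Alvarado [5] argue similarly for differences of convex functions, trying all nearly active pieces. Dolgopolik [2] proves convergence of the related method of codifferential descent, assuming a continuous codifferential that approximates the function uniformly. Our proof invokes none of these results.

## 1. Steepest descent method

Let $f:\mathbb R^n\to\mathbb R$ be quasidifferentiable. Thus nonempty compact convex sets $\underline\partial f(x)$ and $\overline\partial f(x)$ are given at each $x$, and the one-sided directional derivatives exist and satisfy

$$f'(x;g)=\max_{v\in\underline\partial f(x)}\langle v,g\rangle+\min_{w\in\overline\partial f(x)}\langle w,g\rangle\qquad(g\in\mathbb R^n).\tag{1}$$

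All norms are Euclidean.

**Definition** (following [4]). Fix $\varepsilon,\mu>0$ and a set $N$ whose interior contains every point of nondifferentiability of $f$. Put

$$V(x)=\operatorname{conv}\bigcup_{\|s\|\le\varepsilon}\underline\partial f(x+s),\qquad W(x)=\operatorname{conv}\bigcup_{\|s\|\le\mu}\overline\partial f(x+s),$$

$$\big(\underline\partial_\varepsilon f(x),\overline\partial_\mu f(x)\big)=\begin{cases}\big(V(x),W(x)\big),&x\in N,\\ \big(\underline\partial f(x),\overline\partial f(x)\big),&x\notin N.\end{cases}$$

The function is *$(\varepsilon,\mu)$-quasidifferentiable* if $\underline\partial_\varepsilon f$ and $\overline\partial_\mu f$ have compact values. A point $x$ is *ε-inf-stationary* if $-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x)$.

Write $p(x,w)$ for the point of least norm in $w+\underline\partial_\varepsilon f(x)$. As a projection onto a compact convex set, it satisfies

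$$\langle v+w,\,p(x,w)\rangle\ge\|p(x,w)\|^2\qquad\text{for all }v\in\underline\partial_\varepsilon f(x).\tag{2}$$

The method starts at any $x_0$ and stops if $x_k$ is ε-inf-stationary. Otherwise it takes a step, for which we distinguish two rules.

**Single-direction rule (S)**, as printed in [4]. Choose $w\in\overline\partial_\mu f(x_k)$ with $\|p(x_k,w)\|$ largest. Let $x_{k+1}$ minimize $f$ on the ray $x_k-\alpha p(x_k,w)$, $\alpha\ge0$.

**Bundle rule (B).** Choose any $x_{k+1}$ such that

$$f(x_{k+1})\le f\big(x_k-\alpha p(x_k,w)\big)\qquad\text{for all }w\in W(x_k),\ 0\le\alpha\le1 .$$

In particular, a minimizer of $f$ over all the corresponding rays satisfies (B). Under the hypothesis of our theorem, a point satisfying (B) always exists: $W(x_k)$ is compact, $p(x_k,\cdot)$ is continuous, and $f$ will be shown to be continuous.

We use two elementary properties of an upper semicontinuous (u.s.c.) map $\Phi$ with compact values. It is locally bounded. Also, if $y_k\to y$ and $z_k\in\Phi(y_k)$, then a subsequence of $(z_k)$ converges to a point of $\Phi(y)$.

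## 2. A motivating example

Rule (S) can select an ascent direction. On $\mathbb R$ consider

$$f(x)=e^{-x}+\min(2x,3x).$$

This minimum of two smooth functions has compact level sets. Its usual quasidifferential is

$$\underline\partial f(x)=\{0\},\qquad \overline\partial f(x)=\begin{cases}\{3-e^{-x}\},&x<0,\\ [1,2],&x=0,\\ \{2-e^{-x}\},&x>0.\end{cases}$$

Take $\mu=2$, any $\varepsilon>0$, and any closed neighbourhood $N$ of $0$, for instance $N=\mathbb R$.

The maps $\underline\partial f=\underline\partial_\varepsilon f$ and $\overline\partial f$ are u.s.c. So is $W$: an open interval containing $\overline\partial f(y)$ for all $y\in[x-2,x+2]$ also contains it for $y$ in a slightly larger interval. Since $N$ is closed and $\overline\partial f\subset W$, the map $\overline\partial_\mu f$ is u.s.c. too. Hence the hypotheses of [4], recalled in Section 3, hold.

Start at $x_0=0$. This point is not ε-inf-stationary, because $[-2,-1]\not\subset\{0\}$. We have

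$$\overline\partial_\mu f(0)=[3-e^2,\,2],\qquad p(0,w)=w .$$

As $e^2-3>2$, rule (S) selects $w=3-e^2$ and searches the half-line $[0,\infty)$. There $f$ is strictly increasing. So $x_k=0$ for all $k$, although $f'(0;-1)=-2$.

For any other $\mu>0$, the function $f(2x/\mu)$ gives the same failure.

## 3. A convergence theorem

**Theorem.** *Let $\varepsilon,\mu>0$ and let $f:\mathbb R^n\to\mathbb R$ be $(\varepsilon,\mu)$-quasidifferentiable. Suppose that $\underline\partial f$, $\overline\partial f$, $\underline\partial_\varepsilon f$ and $\overline\partial_\mu f$ are u.s.c. Then each limit point of a sequence $(x_k)$ obeying rule (B) is ε-inf-stationary.*

This assumption is hypothesis (i) of [4]. Hypothesis (ii) there asks that $f'(x;\cdot)$ be Lipschitz at points that are not ε-inf-stationary. It holds automatically by (1).

**Proof.** First, $f$ is continuous. By (1) and local boundedness, every point has a ball around it on which $|f'(y;g)|\le L\|g\|$ for some $L$. On a segment in that ball, $f$ has both one-sided derivatives and they are bounded by $L$. So it is continuous on the segment, and $L$-Lipschitz there by the mean value inequality. Thus $f$ is $L$-Lipschitz on the ball.

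Let $x^*$ be a limit point. Rule (B) with $\alpha=0$ shows that $f(x_k)$ is nonincreasing, so $f(x_k)\ge f(x^*)$ for every $k$. Now restrict $k$ to a subsequence such that $x_k\to x^*$, $\|x_k-x^*\|\le\min(\varepsilon,\mu)$, and the $x_k$ lie either all in $N$ or all outside $N$.

Take any $w\in\overline\partial f(x^*)$ and put $p_k=p(x_k,w)$. By upper semicontinuity, along a further subsequence,

$$p_k\to p\in w+\underline\partial_\varepsilon f(x^*).$$

Since $w\in W(x_k)$, rule (B) gives, for each $\alpha\in[0,1]$,

$$f(x^*)\le f(x_{k+1})\le f(x_k-\alpha p_k)\longrightarrow f(x^*-\alpha p).$$

Consequently

$$f'(x^*;-p)\ge0.\tag{3}$$

*Case 1: the $x_k$ lie in $N$.* Then $\underline\partial f(x^*)\subset\underline\partial_\varepsilon f(x_k)$. Passing to the limit in (2), we get $\langle v+w,p\rangle\ge\|p\|^2$ for all $v\in\underline\partial f(x^*)$. By (3) and (1),

$$0\le f'(x^*;-p)\le\max_{v\in\underline\partial f(x^*)}\langle v+w,-p\rangle\le-\|p\|^2 .$$

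So $p=0$, and therefore $-w\in\underline\partial_\varepsilon f(x^*)$. As $w$ was arbitrary, $x^*$ is ε-inf-stationary.

*Case 2: the $x_k$ lie outside $N$.* Then $x^*$ is not interior to $N$, so $a=\nabla f(x^*)$ exists. Take for $w$ a point attaining the minimum in (1) for $x=x^*$, $g=-a$. Here $p_k\in w+\underline\partial f(x_k)$, so $p\in w+\underline\partial f(x^*)$. By (3) and (1),

$$0\le f'(x^*;-p)=\langle p,-a\rangle\le f'(x^*;-a)=-\|a\|^2 .$$

So $a=0$. Now (1) says that $-\overline\partial f(x^*)$ and $\underline\partial f(x^*)$ have the same support function. Hence $-\overline\partial f(x^*)=\underline\partial f(x^*)\subset\underline\partial_\varepsilon f(x^*)$. **QED.**

The remarks below concern other readings of the algorithm and are not needed for the theorem. In the first two, $f$ satisfies the theorem's hypotheses.

**Remark 1.** Let (B′) be rule (B) with $\overline\partial_\mu f(x_k)$ in place of $W(x_k)$. The two rules agree on $N$, so under (B′) every limit point interior to $N$ is ε-inf-stationary. The same holds for all limit points under either of the following conditions.

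(a) *The map $\overline\partial_\mu f$ is also lower semicontinuous.* Choose $w_k\in\overline\partial_\mu f(x_k)$ with $w_k\to w$, and repeat the proof with $p_k=p(x_k,w_k)$. This version of the proof uses only monotonicity and the two assertions listed in the introduction. It therefore applies whenever the argument of [4] does.

(b) *The gradient of $f$ is continuous on $\mathbb R^n\setminus\operatorname{int}N$.* In Case 2 put $a_k=\nabla f(x_k)$. By (1), $\underline\partial f(x_k)=a_k-\overline\partial f(x_k)$. Let $w_k$ maximize $\langle\cdot,a_k\rangle$ on $\overline\partial f(x_k)$. The set $w_k+\underline\partial f(x_k)$ contains $a_k$ and lies in the half-space $\langle\cdot,a_k\rangle\ge\|a_k\|^2$. Thus $p(x_k,w_k)=a_k\to a$. So (3) holds with $p=a$, which forces $a=0$.

**Remark 2.** If $\overline\partial f\equiv\{0\}$, then (S) implies (B), and the theorem holds for the printed rule. In general, a limit point $x^*\in\operatorname{int}N$ of rule (S) satisfies

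$$\max_{w\in\overline\partial f(x^*)}\operatorname{dist}\big(-w,\underline\partial_\varepsilon f(x^*)\big)\le\rho:=\max_{u\in\overline\partial_\mu f(x^*)}\operatorname{dist}\big(u,\overline\partial f(x^*)\big).$$

To see this, define $w,p_k,p$ as in the proof. Let $u_k$ be the vector selected by (S), and put $q_k=p(x_k,u_k)$. Along a further subsequence, $u_k\to u\in\overline\partial_\mu f(x^*)$ and $q_k\to q$. Choose $u'\in\overline\partial f(x^*)$ with $\|u-u'\|\le\rho$. The arguments for (3) and Case 1 give

$$0\le f'(x^*;-q)\le\max_{v\in\underline\partial f(x^*)}\langle v+u',-q\rangle\le-\|q\|^2+\rho\|q\|.$$

Hence $\|q\|\le\rho$. Since $\|p_k\|\le\|q_k\|$ by (S), we obtain $\|p\|\le\rho$, as required.

**Remark 3.** A remark in [4] extends the theorem to $\varepsilon=0$. This fails for both rules. Wolfe [6] gives a finite convex function on $\mathbb R^2$ for which steepest descent with exact line search converges to a point that is not a minimizer. Take the convex subdifferential as $\underline\partial f$, with $\overline\partial f\equiv\{0\}$ and $\varepsilon=0$. Then all four maps are u.s.c., and Wolfe's sequence obeys both (S) and (B).

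## 4. A further example

We finally show why (B) uses $W(x_k)$ outside $N$ as well: without an extra condition, (B′) can fail. We construct a differentiable function on $\mathbb R^3$ and take $N=\emptyset$.

*The iterates.* Put $c_k=1+4^{-k}$ and $t_k=\sqrt{c_k-c_{k+1}}$. Choose $x_0$ with $\|x_0\|^2=c_0$ and a unit vector $d_{-1}\perp x_0$.

Suppose that $\|x_k\|^2=c_k$ and $x_k\perp d_{k-1}$. Since $t_k<\|x_k\|$, the plane $d_{k-1}^\perp$ contains a unit vector $d_k$ with $\langle x_k,d_k\rangle=-t_k$. Set $x_{k+1}=x_k+t_kd_k$. Then $\|x_{k+1}\|^2=c_{k+1}$ and $x_{k+1}\perp d_k$, so the construction continues. As $\sum t_k<\infty$, the points $x_k$ converge to some $x^*$ with $\|x^*\|=1$.

*The function.* Let $\chi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ near $0$, and supported in the open unit ball. Put $r_k=8^{-k-2}$ and $b_k=-d_k-2x_k$, so that $\|b_k\|\le4$ and $b_k\perp d_{k-1}$. Define

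$$f(x)=\|x\|^2+\sum_{k\ge0}h_k(x),\qquad h_k(x)=\chi\Big(\frac{x-x_k}{r_k}\Big)\langle b_k,x-x_k\rangle .$$

Let $D_k$ be the closed ball of radius $r_k$ about $x_k$. On $D_k$ we have $\big|\|x\|^2-c_k\big|\le3r_k$ and $|h_k|\le4r_k$. So both $\|x\|^2$ and $\|x\|^2+h_k(x)$ lie in

$$I_k=\big[1+\tfrac12\,4^{-k},\ 1+\tfrac32\,4^{-k}\big].$$

Each $I_{k+1}$ lies strictly below $I_k$, so the balls are disjoint. They avoid $x^*$ and accumulate only there. Hence $f$ is smooth away from $x^*$, and $\nabla f(x_k)=-d_k$.

On $D_k$ we have $\|x-x^*\|\ge\|x\|-1\ge4^{-k}/6$, whereas $|h_k|\le4r_k=o(4^{-k})$. So $f$ is differentiable at $x^*$ too, with gradient $2x^*\ne0$.

*The quasidifferential.* Since $\|\nabla h_k\|\le4+4\sup\|\nabla\chi\|$, some closed ball $K$ about $0$ contains $\nabla f(x)-2x^*$ for all $x$ near $x^*$. Put

$$\big(\underline\partial f(x),\overline\partial f(x)\big)=\begin{cases}\big(\{\nabla f(x)\},\{0\}\big),&x\ne x^*,\\ (2x^*+K,\ K),&x=x^*.\end{cases}$$

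These maps satisfy (1) and are u.s.c. They equal $\underline\partial_\varepsilon f$ and $\overline\partial_\mu f$ because $N=\emptyset$. The point $x^*$ is not ε-inf-stationary, since $-K\not\subset2x^*+K$.

*The line searches.* At $x_k$, the only direction offered by (S) or (B′) is $d_k$. On the line $x_k+\mathbb Rd_k$ we have

$$\|x\|^2=c_{k+1}+\|x-x_{k+1}\|^2 .$$

The line therefore misses $D_j$ for $j\ge k+2$. The term $h_{k+1}$ vanishes on it, because $b_{k+1}\perp d_k$. On $D_j$ with $j\le k$, the values of $f$ lie in $I_j$ and so exceed $c_{k+1}$. Hence $x_{k+1}$ is the unique minimizer of $f$ on the line.

Thus $(x_k)$ obeys both (S) and (B′), and its limit is not ε-inf-stationary.
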